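\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate,fullpage,hyperref}

\newcommand\G{\boldsymbol G}
\newcommand\hs{\hat{\boldsymbol\sigma}}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cE{\mathcal E}
\newcommand\eps{\varepsilon}
\newcommand\eul{\mathrm e}
\newcommand\Erw{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\Var{\operatorname{Var}}
\newcommand\vecone{\mathbf 1}
\newcommand\minf{m_{\mathrm{inf}}}
\newcommand\malg{m_{\mathrm{alg}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{A computational all-or-nothing theorem for group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In non-adaptive group testing, $k=\lceil n^\theta\rceil$ infected individuals are to be found among $n$ by testing pools.
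On the random design where every individual joins $\Theta(\log n)$ tests, the known efficient algorithms need a constant factor more tests than exhaustive search if $\theta<1/2$.
Could there be a range inside this gap where finding some of the infected individuals is easy but finding nearly all of them is hard?
We prove that there is none, assuming that $k$ is known.
Any algorithm that with probability $\Omega(1)$ returns a list of $k^{1+o(1)}$ individuals containing $\Omega(k)$ infected ones can be turned into an algorithm that uses $1+\eps$ times as many tests and with high probability misclassifies only $o(k)$ individuals, and none at all if $\theta\le\log2/(1+\log2)$.
The reduction takes near-linear time and makes at most $\log n$ calls.
A second reduction shows that a success probability of $\eul^{-t}$ suffices, for $1\le t\le k/\log^3n$, at the price of $n^{O(t)}$ calls.
\end{abstract}

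\maketitle

\section{Introduction}

\subsection{Background and motivation}
Group testing, which originates with Dorfman~\cite{Dorfman}, is the task of finding the few infected members of a large population by testing pools of samples.
A test is positive iff its pool contains an infected individual.
In the non-adaptive version all pools are fixed beforehand.
We study the random design $\G=\G(n,m,\Delta)$ in which each of $n$ individuals independently picks $\Delta$ out of $m$ tests uniformly with replacement.
A uniformly random set $V_1$ of $k=\lceil n^\theta\rceil$ individuals is infected, where $0<\theta<1$ is fixed, and $\hs$ is the vector of test results.

Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL} identified two thresholds of this design,
\[
\minf=\max\Big\{\frac1{\log2},\frac{\theta}{(1-\theta)\log^22}\Big\}\,k\log\frac nk,
\qquad
\malg=\max\Big\{1,\frac\theta{1-\theta}\Big\}\frac{k\log(n/k)}{\log^22}.
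\]
For the best choice of $\Delta$, inferring $V_1$ becomes possible at $\minf$.
The greedy algorithms {\tt DD} and {\tt SCOMP} succeed above $\malg$~\cite{JAS} and fail below.
For $\theta<1/2$ the two thresholds differ by a constant factor, and no efficient algorithm is known to improve the constant in $\malg$ on $\G$.

The upper bound of~\cite{CGHL} is proved by excluding every possible overlap between $V_1$ and a competing explanation of the results.
Above $\minf$ there are thus no partly correct solutions.
This suggests a question about algorithms: \emph{can an efficient algorithm be stuck at being partly correct?}
There might be a range of $m$ in which a fast algorithm finds one percent of the infected individuals, while finding all of them takes exponential time.

We show that no such range exists.
Since we cannot say where the computational threshold lies, the answer takes the form of a reduction.
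It applies to every algorithm and needs no hardness assumption.

\subsection{From weak to exact recovery}
For constants $c,d>0$, a \emph{$(c,d)$-design} is a sequence of designs $\G(n,m,\Delta)$, one for each $n$, with
\[
m\sim ck\log(n/k),\qquad\Delta\sim d\log(n/k).
\]
An algorithm, possibly randomised, receives $\G,\hs,k$ and returns a list $L$ of individuals.
It achieves \emph{$\delta$-weak recovery} if there is a constant $\alpha>0$ such that for all large $n$, with probability at least $\alpha$,
\begin{equation}\label{eqweak}
|L|\le k^{1+\delta}\qquad\text{and}\qquad|L\cap V_1|\ge\alpha k.
\end{equation}
So the algorithm may fail on most inputs, and even when it succeeds almost everybody on its list may be healthy.
An algorithm achieves \emph{approximate recovery} if $|L\triangle V_1|=o(k)$ with high probability (w.h.p.), and \emph{exact recovery} if $L=V_1$ w.h.p.

\begin{theorem}\label{Thm_main}
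Let $0<\theta<1$, $c,d,\eps>0$ and $c'=(1+\eps)c$.
There is $\delta>0$ with the following property.
If an algorithm $\cA$ achieves $\delta$-weak recovery on a $(c,d)$-design, then there are a $(c',d)$-design and an algorithm $\cB$ such that on this design
\begin{enumerate}[(i)]
\item $\cB$ achieves approximate recovery;
\item $\cB$ achieves exact recovery if $\theta\le\log2/(1+\log2)$, and also for any $\theta$ such that
\begin{equation}\label{eqrigid}
d\log\frac1{1-\eul^{-d/c'}}>\frac\theta{1-\theta}.
\end{equation}
\end{enumerate}
The algorithm $\cB$ calls $\cA$ exactly $R$ times on populations of size $O(n)$, where $R=R(n)\le\log n$ is any prescribed integer sequence tending to infinity.
Its remaining running time is $n\log^{O(1)}n$.
\end{theorem}

Condition \eqref{eqrigid} is essentially necessary.
If the reverse strict inequality holds, then by \cite[Proposition~2.3]{CGHL} there are $n^{\Omega(1)}$ ways to swap an infected and a healthy individual without changing $\hs$.

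Let $c_{\mathrm{weak}}(\theta)$ be the infimum of all $c$ such that, for some $d$ and some $(c,d)$-design, a polynomial time algorithm achieves $\delta$-weak recovery for every $\delta>0$.
Define $c_{\mathrm{approx}}(\theta)$ and $c_{\mathrm{exact}}(\theta)$ likewise.
Theorem~\ref{Thm_main} immediately gives the following.

\begin{corollary}\label{Cor_comp}
We have $c_{\mathrm{weak}}(\theta)=c_{\mathrm{approx}}(\theta)$ for all $0<\theta<1$.
If $\theta\le\log2/(1+\log2)\approx0.41$, both equal $c_{\mathrm{exact}}(\theta)$.
\end{corollary}

The theorem also applies to algorithms of unbounded running time.
It then turns a simple counting argument into the information-theoretic all-or-nothing phenomenon, for every $d$.
Write $H$ for the binary entropy function.

\begin{corollary}\label{Cor_inf}
If $cH(\eul^{-d/c})<1$, then there is $\delta>0$ such that no algorithm achieves $\delta$-weak recovery on a $(c,d)$-design.
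\end{corollary}

\subsection{Algorithms that rarely succeed}
The success probability of $\cA$ need not be bounded away from zero.
Mere repetition cannot show this, because $\cA$ may be deterministic and work only on a tiny set of instances.

\begin{theorem}\label{Thm_rare}
Let $\theta,c,d,\eps,c'$ be as in Theorem~\ref{Thm_main}.
There is $\delta>0$ with the following property.
Let $\alpha>0$ be constant and let $1\le t(n)\le k/\log^3n$.
Suppose that on a $(c,d)$-design the output of $\cA$ satisfies \eqref{eqweak} with probability at least $\eul^{-t(n)}$ for all large $n$.
Then there are a $(c',d)$-design and an algorithm $\cB$ satisfying (i) and (ii) of Theorem~\ref{Thm_main}.
It calls $\cA$ on populations of a single size $N=O(n)$, and the number of calls and the remaining running time are both $N^{O(t(N))}$.
\end{theorem}

For example, let $\theta\le\log2/(1+\log2)$ and suppose that exact recovery on $(c',d)$-designs is impossible in quasi-polynomial time.
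Then on $(c,d)$-designs no quasi-polynomial time algorithm finds a constant fraction of the infected individuals, even with inverse polynomial probability.

\subsection{Discussion and related work}
The information-theoretic all-or-nothing phenomenon was established for the Bernoulli design by Truong, Aldridge and Scarlett~\cite{TAS} and by Niles-Weed and Zadik~\cite{NWZ}.
The closest earlier work is that of Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik~\cite{CGHWZ}.
They proved the phenomenon for the constant-column design with $d=c\log2$ by a conditional second moment argument.
They also gave low-degree evidence for a computational gap and reduced detection to approximate recovery.
Their notion of weak recovery implies ours.
None of these results relates weak and approximate recovery for efficient algorithms.
In other sparse models, computational all-or-nothing transitions are known for particular algorithms, such as approximate message passing~\cite{BMR}.
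To our knowledge, Theorem~\ref{Thm_main} is the first result of this kind for group testing that covers all algorithms.

On a spatially coupled design $\minf$ can be reached in polynomial time~\cite{Opt}, so our results are specifically about $\G$.
They do not locate $c_{\mathrm{weak}}$, and they do not cover algorithms that find only a vanishing fraction of $V_1$.

Several ingredients come from elsewhere.
Embedding an instance into a larger random one is a standard device in hardness amplification; see Hirahara and Shimizu~\cite{HS} for planted clique.
Nagda and Wein~\cite{NW} study the passage from weak to strong testing in Gaussian models.
Healthy dummy individuals appear in the lower bound of~\cite{Opt}.
Our final clean-up follows the last phase of the algorithm in~\cite{Opt} and rests on the rigidity property from \cite[Lemma~3.3]{CGHL}.

The main difficulty is that we can add infected individuals to an instance but cannot remove them.
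Reverse hypercontractivity~\cite{MOS}, the natural tool for re-randomising an instance, fails for such one-sided noise.
For Theorem~\ref{Thm_main} we get around this by adapting Bourgain's sharp threshold argument~\cite[Appendix]{Friedgut}, which was developed for problems such as random $k$-SAT.
For Theorem~\ref{Thm_rare} we prove a substitute for reverse hypercontractivity that needs only a few removals.
There we also grade the output of $\cA$ on planted answers, an idea that goes back at least to~\cite{GM}.

\subsection{Notation}
We write $V_0$ for the set of healthy individuals.
The \emph{column} of an individual is the sequence of its $\Delta$ choices, a uniform element of $\Omega=[m]^\Delta$.
Algorithms see only the resulting bipartite multi-graph.
For a set $U$ of individuals, $\partial U$ is the set of tests that contain a member of $U$, and $\partial x=\partial\{x\}$.
Logarithms are natural.
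Asymptotic notation refers to $n\to\infty$, and implicit constants may depend on $\theta,c,d,\eps,\alpha$.

\section{Getting started}\label{Sec_start}

Fix $\theta,c,d,\eps$ and put
\[
N=\lceil(1+\eps)^{1/\theta}n\rceil,\qquad K=\lceil N^\theta\rceil\sim(1+\eps)k.
\]
From now on $m,\Delta$ are the parameters that the given $(c,d)$-design uses for a population of size $N$.
Then $\G=\G(n,m,\Delta)$ is a $(c',d)$-design, and this is the design on which $\cB$ operates.
We may assume that $\cA$ never returns more than $K^{1+\delta}$ individuals.

Given $\G,\hs$, one \emph{round} of $\cB$ consists of three steps.
\begin{enumerate}[1.]
\item Add $K-k$ infected and $(N-K)-(n-k)$ healthy \emph{dummies} with fresh random columns. Declare positive every test that contains an infected dummy.
\item Relabel the individuals and the tests by uniformly random permutations and run $\cA$.
\item Delete from the resulting list all dummies and all individuals that belong to a test that is negative in $\hs$. Call what remains $L^*$.
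\end{enumerate}
The padded instance in step 2 has exactly the distribution on which $\cA$ is guaranteed to work.

The dummies serve two purposes.
First, they supply fresh randomness.
The algorithm $\cA$ might only ever find individuals with some special feature, but we will see that padding gives almost every infected individual a chance to acquire that feature.

\begin{proposition}\label{Prop_cover}
Suppose that $\cA$ achieves $\delta$-weak recovery and let $0<\tau=\tau(n)\to0$.
Given that an individual $x$ is infected, w.h.p.\ we have $\pr[x\in L^*\mid\G,V_1]\ge\tau$.
\end{proposition}

Second, the dummies conceal some negative tests from $\cA$.
Step 3 uses these tests to weed out its mistakes.

\begin{proposition}\label{Prop_pure}
There is $\delta=\delta(\theta,c,d,\eps)>0$ such that $\Erw|L^*\cap V_0|\le k^{1-\delta}$ for all large $n$ and every algorithm $\cA$ that returns at most $K^{1+\delta}$ individuals.
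\end{proposition}

We prove these propositions in Sections~\ref{Sec_cover} and~\ref{Sec_pure}.
The next two statements are routine, and their proofs are in Appendix~\ref{Sec_clean}.

\begin{proposition}\label{Prop_clean}
Assume \eqref{eqrigid}.
There are $\gamma>0$ and an algorithm running in time $n\log^{O(1)}n$ such that w.h.p.\ the following holds.
For every set $T$ with $|T\triangle V_1|\le\gamma k$, the algorithm returns $V_1$ on input $\G,\hs,T$.
\end{proposition}

\begin{lemma}\label{Lem_count}
If approximate recovery is possible on a $(c,d)$-design, then $cH(\eul^{-d/c})\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{Thm_main}]
Run $R$ independent rounds and let $T$ be the union of the lists $L^*$.
Proposition~\ref{Prop_cover} with $\tau=R^{-1/2}$ and Proposition~\ref{Prop_pure} give
\[
\Erw|V_1\setminus T|\le k\big(o(1)+(1-\tau)^R\big)=o(k),\qquad\Erw|T\setminus V_1|\le Rk^{1-\delta}=o(k).
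\]
So Markov's inequality yields (i).
If \eqref{eqrigid} holds, then Proposition~\ref{Prop_clean} turns $T$ into $V_1$ w.h.p.

It remains to show that \eqref{eqrigid} is automatic if $\theta\le\log2/(1+\log2)$.
Decreasing $\delta$ if necessary, we can apply (i) with $c''=(1+\eps/2)c$ in place of $c'$.
Lemma~\ref{Lem_count} then gives $c''H(z)\ge1$ for $z=\eul^{-d/c''}$.
By an inequality of Tops{\o}e~\cite{Topsoe}, $\log(z)\log(1-z)\ge H(z)\log2$ for $0<z<1$.
Hence
\[
d\log\frac1{1-\eul^{-d/c'}}>d\log\frac1{1-z}=c''\log(z)\log(1-z)\ge\log2\ge\frac\theta{1-\theta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor_inf}]
Choose $\eps$ so small that $c'H(\eul^{-d/c'})<1$, and combine Theorem~\ref{Thm_main}(i) with Lemma~\ref{Lem_count}.
\end{proof}

We close this section with two tools.
When the edges of a set $U$ of individuals are revealed one at a time, each hits a previously used test with probability at most $|U|\Delta/m$.
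Thus, for integers $z\ge1$,
\begin{equation}\label{eqrepeat}
\pr\big[|\partial U|\le|U|\Delta-z\big]\le\binom{|U|\Delta}z\Big(\frac{|U|\Delta}m\Big)^z.
\end{equation}
Let $\ell=\lceil5/\theta\rceil$.
A union bound over pairs shows that with probability $1-o(n^{-2})$, in both $\G$ and the padded design,
\begin{equation}\label{eqpairs}
|\partial x|>\Delta-\ell\quad\text{and}\quad|\partial x\cap\partial y|<\ell\qquad\text{for all individuals }x\ne y.
\end{equation}

The second tool is the convex function $\Psi_s(w)=w^s-1-s(w-1)$, where $s\ge2$ and $w\ge0$.

\begin{lemma}\label{Lem_Psi}
We have $\Psi_s(w)\ge\frac1{12}\min\{s|w-1|,\,s^2(w-1)^2\}$.
For $w\ge1$ we have $\Psi_s(w)\ge s^2(w-1)^2/4$.
\end{lemma}

\begin{proof}
We have $\Psi_s(1)=\Psi_s'(1)=0$ and $\Psi_s''(w)\ge s^2w^{s-2}/2$.
This gives the bound for $w\ge1$, and it gives $\Psi_s(w)\ge s^2(w-1)^2/(4\eul)$ for $1-1/s\le w\le1$.
For $w<1-1/s$, convexity yields $\Psi_s(w)\ge s(1-w)\Psi_s(1-1/s)\ge s(1-w)/(4\eul)$.
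\end{proof}

\section{Listing the infected individuals}\label{Sec_cover}

What could prevent an infected individual from ever being listed?
The instance might contain an obstruction that makes $\cA$ fail and that no amount of padding removes.
We will show that an obstruction present with constant probability would have to involve only a bounded number of individuals.
We will also show that in $\G$ every pattern on boundedly many individuals is either absent or abundant, so that none can play this role.

For a function $f$ on a finite product probability space, let $f=\sum_Sf^S$ be the Efron--Stein decomposition.
Here $S$ ranges over sets of coordinates and
\[
f^S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\Erw[f\mid\text{coordinates in }S'].
\]
We write $\Erw_i$ for the average over coordinate $i$.
Call a sequence of functions $g=g_n$ \emph{diffuse} if for every fixed $j\ge1$ and $\zeta>0$,
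\[
\pr\big[\,|g^S|>\zeta\text{ for some }S\text{ with }1\le|S|\le j\,\big]=o(1).
\]
The following is a real-valued variant of Bourgain's theorem.
We prove it in Appendix~\ref{Sec_Bourgain}.

\begin{lemma}\label{Lem_Bourgain}
Let $g$ be diffuse with values in $[0,1]$ and let $0<q=q(n)\to0$.
For each coordinate $i$ let $g_i$ be a $[0,1]$-valued function that does not depend on coordinate $i$.
If
\begin{equation}\label{eqinf}
\sum_i\Erw\min\big\{|g-g_i|,\,(g-g_i)^2/q\big\}=O(1),
\end{equation}
then $\Var g=o(1)$.
\end{lemma}

Now fix an individual $x$, the \emph{root}, with column $(1,\ldots,\Delta)$.
Consider $a$ further infected and $b$ healthy individuals with independent uniform columns.
Call a function of these $a+b$ columns \emph{symmetric} if it depends only on the isomorphism class of the multi-graph that they form together with the root.
Isomorphisms must fix the root and preserve infection status, but may permute the tests.

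\begin{lemma}\label{Lem_diffuse}
If $a=\Theta(k)$ and $b=\Theta(n)$, then every sequence of symmetric functions $g:\Omega^{a+b}\to[0,1]$ is diffuse.
\end{lemma}

\begin{proof}
Fix $j$ and consider sets $S$ of non-root individuals with $1\le|S|\le j$.
The \emph{shape} of $S$ is the isomorphism class of the multi-graph spanned by $S\cup\{x\}$ and their tests.
By symmetry, the value of $g^S$ depends only on the shape $F$ of $S$; call it $g(F)$.
Let $\lambda(F)$ be the expected number of sets of shape $F$.
Orthogonality gives
\begin{equation}\label{eqparseval}
\lambda(F)g(F)^2\le\sum_S\Erw[(g^S)^2]\le1.
\end{equation}

Let $z=(|S|+1)\Delta-|\partial(S\cup\{x\})|$ be the \emph{excess} of $S$.
By \eqref{eqrepeat} and a union bound, w.h.p.\ every $S$ has excess less than $\lceil(j+1)/\theta\rceil$.
Call a test \emph{shared} if it receives at least two edges from $S\cup\{x\}$.
A shape is determined by the statuses of its individuals and by the edges at its shared tests.
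Hence only a bounded list of shapes, independent of $n$, has to be considered.

Let $F$ be one of them, with $a'$ infected and $b'$ healthy non-root individuals, excess $z$ and $r$ shared tests.
Exactly $z+r$ edges end in shared tests.
There are $\Theta(k^{a'}n^{b'})$ choices for $S$, and $\Theta(\Delta^{z+r})$ ways to select these edges and group them as $F$ prescribes.
The probability that precisely the prescribed coincidences occur is $(1+o(1))m^{-z}$.
Since $m=\Theta(n^\theta\log n)$ and $\Delta=\Theta(\log n)$, we obtain
\[
\lambda(F)=\Theta\big(n^{\theta a'+b'-\theta z}\log^rn\big).
\]
If the exponent of $n$ vanishes, then $z\ge1$ because $S\ne\emptyset$, and therefore $r\ge1$.
So in all cases $\lambda(F)\to0$ or $\lambda(F)\to\infty$.
In the first case w.h.p.\ $F$ does not occur.
In the second case \eqref{eqparseval} shows that $g(F)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_cover}]
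Let $\phi$ be the probability that $\cA$ lists $x$ in step 2, given the columns and statuses of all $N$ individuals.
Due to the random relabelling, all $K$ infected individuals are equally likely to be listed.
So $\Erw\phi\ge\alpha^2$.
W.h.p.\ the column of $x$ has distinct entries, and by symmetry we may condition on its being $(1,\ldots,\Delta)$.
Then $\phi$ is a symmetric function of the other $N-1$ columns, and $\Erw\phi\ge\alpha^2/2$ for large $n$.

Let $h_{a,b}$ be the conditional expectation of $\phi$ given the first $a$ of the other infected columns and the first $b$ healthy columns, where the dummies come last.
This function is symmetric too.
Step 3 never deletes a member of $V_1$, so
\[
\pr[x\in L^*\mid\G,V_1]=h_{k-1,n-k}.
\]
Put $s=\log(1/\tau)$, $q=1/s$ and $\mu(a,b)=\Erw[h_{a,b}^q]\in[0,1]$.
Since $\tau^q=1/\eul$, it suffices to prove that $\mu(k-1,n-k)\to1$.
By Jensen's inequality $\mu$ is non-increasing in both arguments.
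Thus it is enough to find a point of the rectangle
\[
k\le a\le K-1,\qquad n-k<b\le N-K
\]
at which $\mu(a,b)\to1$.

Along each row and each column of the rectangle the decrements of $\mu$ add up to at most one.
The sides have lengths $\Theta(k)$ and $\Theta(n)$.
By averaging, some point therefore satisfies
\begin{equation}\label{eqpoint}
a\big(\mu(a-1,b)-\mu(a,b)\big)+b\big(\mu(a,b-1)-\mu(a,b)\big)=O(1).
\end{equation}
For this point let $h=h_{a,b}$, $g=h^q$ and $g_i=(\Erw_ih)^q$.
By symmetry, the left side of \eqref{eqpoint} equals $\sum_i\Erw[g_i-g]$.

Let $w_i=g/g_i$.
If $g_i=0$ then $g=0$, and we set $w_i=1$.
Then $\Erw_i[w_i^s]=1$, whence $\Erw_i\Psi_s(w_i)=s\,\Erw_i[1-w_i]$.
Using Lemma~\ref{Lem_Psi} and $g_i\le1$, we find
\[
\Erw[g_i-g]=q\,\Erw[g_i\Psi_s(w_i)]\ge\frac1{12}\,\Erw\min\big\{|g-g_i|,\,(g-g_i)^2/q\big\}.
\]
So \eqref{eqinf} holds, and Lemmas~\ref{Lem_Bourgain} and~\ref{Lem_diffuse} show that $\Var g=o(1)$.

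Finally, $0\le h\le1$ and $\Erw h\ge\alpha^2/2$ imply that $h\ge\alpha^2/4$ with probability at least $\alpha^2/4$.
On this event $g\ge(\alpha^2/4)^q=1-o(1)$.
As $g$ is concentrated, we conclude that $\mu(a,b)=\Erw g\to1$.
\end{proof}

\section{Rejecting the healthy individuals}\label{Sec_pure}

The algorithm $\cA$ cannot tell which infected individuals are dummies.
Hence it cannot predict which positive tests will turn out to be negative in step 3.

\begin{proof}[Proof of Proposition~\ref{Prop_pure}]
Consider the relabelled padded instance.
For a healthy individual $y$, the number of edges from infected individuals to $\partial y$ is dominated by a $\mathrm{Bin}(K\Delta,\Delta/m)$ variable, whose mean is $O(\Delta)$.
By the Chernoff bound there is a constant $C$ such that with probability $1-o(1/n)$ this number is at most $C\Delta$ for all healthy $y$.
Instances that violate this bound or \eqref{eqpairs} contribute $o(1)$ to $\Erw|L^*\cap V_0|$, and we ignore them.

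Each healthy $y$ then lies in at least $\Delta/3$ tests with at most $2C$ infected members.
By \eqref{eqpairs}, each of these tests has an infected member in common with at most $2C\ell$ other tests of $y$.
So we can greedily select $\Delta/(6C\ell+3)$ of them whose sets of infected members are pairwise disjoint.

Now condition on the relabelled instance, including the statuses, and on the output of $\cA$.
The infected dummies form a uniformly random $(K-k)$-subset of the $K$ infected individuals.
Let $\pi=\eps/(2+2\eps)$, so that $K-k\sim2\pi K$.
Except with probability $\eul^{-\Omega(k)}$, this subset can be coupled so as to contain a set that includes each infected individual independently with probability $\pi$.

If all infected members of some test of $y$ are dummies, then that test is negative in $\hs$ and $y\notin L^*$.
Hence a listed healthy individual survives step 3 with conditional probability at most
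\[
(1-\pi^{2C})^{\Delta/(6C\ell+3)}+\eul^{-\Omega(k)}\le n^{-3\delta}
\]
for some $\delta=\delta(\theta,c,d,\eps)>0$.
Therefore $\Erw|L^*\cap V_0|\le K^{1+\delta}n^{-3\delta}+o(1)\le k^{1-\delta}$.
\end{proof}

\section{Amplifying the success probability}\label{Sec_rare}

If $\cA$ succeeds only rarely, then padding alone is not enough.
For instance, $\cA$ might insist that no infected individual joins a test twice.
This event has inverse polynomial probability, and adding individuals never brings it about.
The next lemma shows that deleting a few individuals always overcomes such obstructions.
Throughout this section $t=t(N)$.

\begin{lemma}\label{Lem_delete}
Let $\phi:\Omega^K\times\Omega^{N-K}\to[0,1]$ be invariant under permutations within each of the two groups of columns, with $\Erw\phi\ge\eul^{-t}$.
For a set $J$ of individuals of $\G$, let $\phi_J(\G,V_1)$ be the expectation of $\phi$ when the columns of $V_1\setminus J$ and of $V_0\setminus J$ are completed with fresh random columns to groups of sizes $K$ and $N-K$.
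There is an integer $r=O(t)$ such that, with probability at least $1/2$, some $J$ with $|J|\le r$ satisfies $\phi_J(\G,V_1)\ge N^{-r}$.
\end{lemma}

The proof relies on an elementary inequality, which we verify in Appendix~\ref{Sec_ineq}.

\begin{lemma}\label{Lem_ineq}
For every $0<\rho<1$ there is $C>0$ such that for large $N$, with $\eta=N^{-2}$ and $s=C\log N$, the following holds.
If $u,v\ge0$ are random variables on a finite probability space with $\Erw u=\Erw v=1$, then
\[
\rho(1-\eta)\,\Erw[(uv)^s]+\rho\eta\,\Erw[u^s]\,\Erw[v^s]+(1-\rho)\,\Erw[v^s]\ge1.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{Lem_delete}]
Let $\rho=(1+\eps/2)/(1+\eps)$, take $C,\eta,s$ from Lemma~\ref{Lem_ineq}, and let $r=\lceil3Ct\rceil$.
Fix $V_1$ and let $B$ be the event that no suitable $J$ exists.
Assume for contradiction that $\pr[B]\ge1/2$.

We fill the $N$ arguments of $\phi$ one at a time.
For the first $K$ arguments we read columns of $V_1$, and for the others columns of $V_0$, in a fixed order.
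As long as the relevant class has unread columns, we do one of three things:
\begin{itemize}
\item with probability $\rho(1-\eta)$, read the next column and use it;
\item with probability $\rho\eta$, read the next column, discard it and use a fresh one;
\item with probability $1-\rho$, read nothing and use a fresh column.
\end{itemize}
Once the class is exhausted we always use fresh columns.

Let $X$ be the conditional probability of $B$ given the columns read so far.
Let $Y$ be the average of $\phi$ over the arguments not yet filled.
Suppose that $XY>0$.
Reading a column $\omega$ multiplies $X$ by a factor $u(\omega)$, and using a column $\omega$ multiplies $Y$ by a factor $v(\omega)$.
Both factors have mean one for uniform $\omega\in\Omega$.
So Lemma~\ref{Lem_ineq}, or Jensen's inequality if the class is exhausted, shows that $(XY)^s$ is a submartingale.
At the end of the process we thus have
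\begin{equation}\label{eqsub}
\Erw[(XY)^s]\ge(\eul^{-t}/2)^s\ge N^{-2Ct}.
\end{equation}

On the other hand, by the choice of $\rho$ all $n$ columns get read with probability $1-\eul^{-\Omega(k)}$.
The set $J$ of discarded individuals has more than $r$ elements with probability at most $(N\eta)^r=N^{-r}$.
If all columns are read, then at the end $(XY)^s\le\vecone_B\,\phi$.
The choices among the three options are independent of the columns.
Given these choices and $\G$, the mean of $\phi$ is $\phi_J(\G,V_1)$, which is less than $N^{-r}$ if $B$ occurs and $|J|\le r$.
Therefore
\[
\Erw[(XY)^s]\le2N^{-r}+\eul^{-\Omega(k)}.
\]
Since $t\log N=o(k)$, this contradicts \eqref{eqsub}.
\end{proof}

We do not know which set $J$ to delete, nor how its deletion changes the test results.
So we try all possibilities and use the infected dummies to recognise a good list.

\begin{proof}[Proof of Theorem~\ref{Thm_rare}]
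Let $\phi$ be the probability that $\cA$, run after a random relabelling, satisfies \eqref{eqweak} on the instance with $K$ given infected and $N-K$ given healthy columns.
Take $r=O(t)$ from Lemma~\ref{Lem_delete}.

An \emph{edit} consists of a set $J$ of at most $r$ individuals, a subset $J_1\subseteq J$, and a subset $Z$ of the $|J|\Delta$ edges at $J$.
There are $N^{O(t)}$ edits.
Let $\cA'$ be the algorithm that does the following $N^{r+1}$ times for each edit.
\begin{enumerate}[1.]
\item Declare negative the tests at the ends of the edges in $Z$, and delete $J$.
\item Pad with $K-k+|J_1|$ infected dummies and with enough healthy dummies to reach $N$ individuals. Relabel at random and run $\cA$.
\item Accept the list if it contains at least an $\alpha/2$ fraction of the infected dummies.
\end{enumerate}
Finally, $\cA'$ returns the non-dummy members of the first accepted list, if there is one.
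Some inputs passed to $\cA$ may be inconsistent; we let $\cA$ return the empty list whenever it would exceed its time bound.

We claim that w.h.p.\ every call is \emph{fair}, in the following sense.
The listed fraction of the infected dummies and the listed fraction of $V_1\setminus J$ both differ by at most $\alpha/8$ from the listed fraction of their union.

To see this, fix a call.
Condition on the relabelled padded graph, on the statuses of its individuals and on the random bits of $\cA$.
The infected dummies and $V_1\setminus J$ then form a uniformly random partition of the infected individuals into two parts of prescribed sizes $\Theta(k)$.
By Hoeffding's inequality, any fixed list violates fairness with probability $\eul^{-\Omega(k)}$.
The vector passed to $\cA$ differs from the true result vector of the padded graph only on $\partial J$, that is, in at most $r\Delta$ tests.
So under our conditioning the output of $\cA$ is one of at most $(m+1)^{r\Delta}$ fixed lists.
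A union bound over these lists and over all calls bounds the probability of an unfair call by $\exp(O(t\log^2n)-\Omega(k))=o(1)$.
This proves the claim.

With probability at least $1/2$ a set $J$ as in Lemma~\ref{Lem_delete} exists.
Consider the edit with this $J$, with $J_1=J\cap V_1$, and with $Z$ the set of edges from $J$ to tests that contain no member of $V_1\setminus J$.
This edit produces the correct test results.
Each of its $N^{r+1}$ repetitions therefore yields a list satisfying \eqref{eqweak} with conditional probability at least $N^{-r}$, and w.h.p.\ one of them does.
By fairness such a list is accepted, and every accepted list contains at least $\alpha(k-r)/4\ge\alpha k/5$ members of $V_1$.

As $K^{1+\delta}\le k^{1+2\delta}$, it follows that $\cA'$ achieves $2\delta$-weak recovery on a $((1+\eps)c,d)$-design.
To finish, we apply Theorem~\ref{Thm_main} to $\cA'$, using $\sqrt{1+\eps}$ in place of $1+\eps$ in both reductions.
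\end{proof}

\appendix

\section{Proof of Lemma~\ref{Lem_Bourgain}}\label{Sec_Bourgain}

We follow Bourgain's argument~\cite[Appendix]{Friedgut}; see also \cite[Section~10.5]{OD}.
The one new feature is the separate treatment of small increments.
We use his square function inequality~\cite{Bourgain}.
It states that for every $j$ there is $C_j$ such that for $p\in\{4/3,4\}$ and every function $f$ on any finite power of a finite probability space,
\begin{equation}\label{eqsquare}
\Big\|\Big(\sum_{|S|\le j}(f^S)^2\Big)^{1/2}\Big\|_p\le C_j\|f\|_p.
\end{equation}
This also follows from the symmetrisation theorem of \cite[Section~10.4]{OD} and hypercontractivity on the cube.

Let $C$ bound the sum in \eqref{eqinf} and put $D_i=g-g_i$.
Since $|D_i|\le1$ and $q\le1$ for large $n$,
\begin{equation}\label{eqES}
\sum_S|S|\,\Erw[(g^S)^2]=\sum_i\Erw[(g-\Erw_ig)^2]\le\sum_i\Erw[D_i^2]\le C.
\end{equation}
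Hence $\Var g\le\Erw Q+C/j$, where $Q=\sum_{1\le|S|\le j}(g^S)^2$.
It suffices to show that $\Erw Q=o(1)$ for each fixed $j$.

For a function $f$ let
\[
Q_i(f)=\Big(\sum_{S\ni i,\,|S|\le j}(f^S)^2\Big)^{1/2}.
\]
Since $g_i$ does not depend on coordinate $i$, we have $Q_i(g)=Q_i(D_i)$.
Split $D_i=D_i'+D_i''$ with $D_i'=D_i\vecone\{|D_i|\le q\}$.
By \eqref{eqinf},
\[
\sum_i\Erw[(D_i')^2]\le Cq,\qquad\sum_i\Erw\big[|D_i''|^{4/3}\big]\le\sum_i\Erw|D_i''|\le C.
\]
Let $\beta>0$.
Because $Q_i(g)\le2\max\{Q_i(D_i'),Q_i(D_i'')\}$, we have
\[
Q_i(g)^2\,\vecone\{Q_i(g)\le\beta\}\le4Q_i(D_i')^2+\beta^{2/3}\big(2Q_i(D_i'')\big)^{4/3}.
\]
Let $I$ be the random set of coordinates with $Q_i(g)>\beta$.
Orthogonality and \eqref{eqsquare} with $p=4/3$ yield
\begin{equation}\label{eqsmall}
\Erw\sum_{i\notin I}Q_i(g)^2\le4Cq+C(2C_j)^{4/3}\beta^{2/3}.
\end{equation}

Moreover, $\Erw|I|\le C/\beta^2$ by \eqref{eqES}.
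Let $\cE$ be the event that $|I|\le M$ and that $|g^S|\le\zeta$ whenever $1\le|S|\le j$.
As $g$ is diffuse, $\cE$ fails with probability at most $C/(\beta^2M)+o(1)$.
Every set $S$ either lies inside $I$ or contains some $i\notin I$.
So on $\cE$,
\[
Q\le(M+1)^j\zeta^2+\sum_{i\notin I}Q_i(g)^2.
\]
Off $\cE$ we use the Cauchy--Schwarz inequality and the bound $\|Q\|_2\le C_j^2$, which follows from \eqref{eqsquare} with $p=4$.
Together with \eqref{eqsmall} this gives
\[
\limsup_{n\to\infty}\Erw Q\le(M+1)^j\zeta^2+C(2C_j)^{4/3}\beta^{2/3}+C_j^2\sqrt{C/(\beta^2M)}.
\]
Let $\zeta\to0$, then $M\to\infty$, and finally $\beta\to0$.\qed

\section{Clean-up and counting}\label{Sec_clean}

On a $(c,d)$-design, the Azuma--Hoeffding inequality shows that a fixed set of $k$ or $k-1$ individuals misses $(\eul^{-d/c}+o(1))m$ tests with probability $1-n^{-\omega(1)}$.
Both proofs use this fact.

\subsection{Proof of Proposition~\ref{Prop_clean}}
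Let $\nu=d/c'$.
Call a test \emph{private} to $x\in V_1$ if $x$ is its only infected member.
Given typical columns of the other infected individuals, the number of edges from $x$ to private tests has distribution $\mathrm{Bin}(\Delta,\eul^{-\nu}+o(1))$.
For small $\xi>0$, it is at most $2\xi\Delta$ with probability at most
\[
\exp\big(-\Delta(D_{\mathrm{KL}}(2\xi\,\|\,\eul^{-\nu})+o(1))\big).
\]
As $\xi\to0$ the divergence tends to $-\log(1-\eul^{-\nu})$.
So by \eqref{eqrigid} we can fix $\xi>0$ such that this probability is $o(1/k)$.
In view of \eqref{eqpairs}, w.h.p.\ every infected individual has at least $\xi\Delta$ private tests.

Next, let $U$ be a set of individuals with $1\le|U|\le2\gamma k$.
By \eqref{eqrepeat}, the inequality
\begin{equation}\label{eqexpand}
|U|\Delta-|\partial U|<\xi\Delta|U|/12
\end{equation}
fails with probability at most $\big(2(3\gamma\nu)^{\xi/12}\big)^{|U|\Delta}$.
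This is at most $n^{-2|U|}$ if $\gamma$ is a small enough constant.
Hence w.h.p.\ \eqref{eqexpand} holds for all such $U$.
We assume both properties from now on.

Given $T$, let $T'$ consist of all $x$ that lie in no negative test and in at least $\xi\Delta/2$ tests without a member of $T\setminus\{x\}$.
Put $D=T\triangle V_1$ and $D'=T'\triangle V_1$.
Every $x\in D'$ lies in at least $\xi\Delta/2$ tests that contain a member of $D\setminus\{x\}$.
Indeed, if $x$ is infected, then that many of its private tests contain a member of $T\setminus\{x\}$, who must be healthy.
If $x$ is healthy, then it lies in that many positive tests whose infected members are all outside $T$.
In particular, $D=\emptyset$ implies $D'=\emptyset$.

Suppose that $1\le|D|\le\gamma k$ and $|D'|>|D|/2$.
Choose $D''\subseteq D'$ of size $\lfloor|D|/2\rfloor+1$ and let $U=D\cup D''$.
Then $|U|\le3|D''|$ and $|U|\le2\gamma k$.
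At least $|D''|\xi\Delta/2$ edges of $U$ end in tests that receive two or more edges from $U$.
Therefore
\[
|U|\Delta-|\partial U|\ge|D''|\xi\Delta/4\ge\xi\Delta|U|/12,
\]
contradicting \eqref{eqexpand}.
So the map $T\mapsto T'$ at least halves the number of errors, and $O(\log n)$ iterations produce $V_1$.\qed

\subsection{Proof of Lemma~\ref{Lem_count}}
Fix $\G$ and the random bits of the algorithm.
There are $\exp(mH(\eul^{-d/c})+o(m))$ result vectors with the typical number of negative tests.
The output for each of them is within distance $o(k)$ of only $\exp(o(k\log n))$ sets.
But $V_1$ is uniform on $\binom nk\ge\exp(k\log(n/k))$ sets.
If $cH(\eul^{-d/c})<1$, then the success probability is therefore $o(1)$.\qed

\section{Proof of Lemma~\ref{Lem_ineq}}\label{Sec_ineq}

Write $\Psi=\Psi_s$.
We have $\Erw[v^s]\ge1$ and $\Erw[uv-1]=\Erw[(u-1)(v-1)]$.
So the left side of the claimed inequality is at least
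\[
1+\Erw\Big[\rho(1-\eta)\big(\Psi(uv)+s(u-1)(v-1)\big)+\rho\eta\Psi(u)+(1-\rho)\Psi(v)\Big].
\]
We show that the integrand is non-negative.
This is clear unless $u-1$ and $v-1$ have opposite signs.
In that case put $\bar u=|u-1|$ and $\bar v=|v-1|$.
It suffices to prove that
\[
\max\{\Psi(uv),\ \eta\Psi(u),\ (1-\rho)\Psi(v)\}\ge s\bar u\bar v.
\]
Let $\lambda=(1-\rho)/12$, and choose $C$ so large that $\Psi(1+\lambda)\ge s/\eta$ for large $N$.

\emph{Case 1: $u>1+\lambda$.}
Then $v<1$, so $\bar v\le1$.
By convexity, $\eta\Psi(u)\ge\eta(\bar u/\lambda)\Psi(1+\lambda)\ge s\bar u\bar v$.

In the remaining cases $u\le1+\lambda$, and so $\bar u\le1$.

\emph{Case 2: $\bar u\le\lambda s\bar v$.}
If $v>1$, then Lemma~\ref{Lem_Psi} gives $(1-\rho)\Psi(v)\ge\lambda s^2\bar v^2\ge s\bar u\bar v$.
If $v<1$, then $u>1$ and thus $\bar u\le\lambda\min\{1,s\bar v\}$.
Lemma~\ref{Lem_Psi} now gives $(1-\rho)\Psi(v)\ge\lambda s\bar v\min\{1,s\bar v\}\ge s\bar u\bar v$.

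\emph{Case 3: $\bar u>\lambda s\bar v$.}
For large $N$ we have $s\ge24/\lambda$, and so $|uv-1|\ge\bar u-2\bar v\ge\bar u/2$.
Lemma~\ref{Lem_Psi} yields $\Psi(uv)\ge s\bar u^2/24\ge\bar u^2/\lambda\ge s\bar u\bar v$.\qed

\end{document}
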